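# Feasible Sets That Admit Weakly Continuous Extensions of Nonexpansive Mappings in Hilbert Spaces, with Applications

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inertial subgradient extragradient methods evaluate a mapping outside the closed convex set $\mathcal C$ on which it is assumed to be Lipschitz and weakly sequentially continuous. We ask for which sets both properties can be carried over to the whole Hilbert space. For an arbitrary $\mathcal C$, we prove that every weakly sequentially continuous nonexpansive self-mapping has an extension of the same kind if and only if the metric projection onto $\mathcal C$ is weakly sequentially continuous. For bounded $\mathcal C$, allowing a larger Lipschitz constant does not help: such extensions always exist if and only if $\mathcal C$ is compact. The same holds for weakly locally compact sets, with bounded compactness in place of compactness. We also construct unbounded sets on which a small increase of the constant does help. Applications to strict pseudocontractions and variational inequalities are given.

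**Keywords:** Kirszbraun theorem; weak sequential continuity; metric projection; strict pseudocontraction; retraction; variational inequality

**MSC:** 47H09; 47H05; 46C05; 54C20

## 1. Introduction

Throughout, $\mathcal C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$, whose closed unit ball is $B$. We call a mapping $\mathcal S$ *weakly continuous* if $x_n\rightharpoonup x$ in its domain implies $\mathcal Sx_n\rightharpoonup \mathcal Sx$. The term is always meant in this sequential sense. For $0\le\kappa<1$, the mapping $\mathcal S$ is a *$\kappa$-strict pseudocontraction* [2] if

$$\|\mathcal Sx-\mathcal Sy\|^2\le\|x-y\|^2+\kappa\|(x-\mathcal Sx)-(y-\mathcal Sy)\|^2 .$$

The case $\kappa=0$ is that of nonexpansive mappings.

Khanpanuk et al. [1] approximate a fixed point of a weakly continuous strict pseudocontraction $\mathcal S:\mathcal C\to\mathcal C$ by the following variant of the subgradient extragradient method [3], in which $\mathcal H_n$ is a half-space:

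$$\begin{cases} t_n=u_n+\phi_n(u_n-u_{n-1}),\\ y_n=P_{\mathcal C}[t_n-\chi_n(t_n-\mathcal St_n)],\\ z_n=P_{\mathcal H_n}[t_n-\chi_n(y_n-\mathcal Sy_n)],\\ u_{n+1}=(1-\rho_n-\varrho_n)u_n+\rho_nz_n.\end{cases}\tag{1}$$

The point $t_n$ need not lie in $\mathcal C$. Thus, (1) uses a mapping on $\mathcal H$, while the hypotheses describe a mapping on $\mathcal C$. This suggests the following question.

> For which sets $\mathcal C$ is every weakly continuous nonexpansive mapping on $\mathcal C$ the restriction of a weakly continuous nonexpansive, or at least Lipschitz, mapping on $\mathcal H$?

Without weak continuity, the Kirszbraun–Valentine theorem [4,5] gives a nonexpansive extension from any set. Its later refinements [6–8] also concern the norm topology. On a convex set one can simply take $\mathcal S\circ P_{\mathcal C}$. However, $P_{\mathcal C}$ need not be weakly continuous: for an orthonormal sequence, $P_B(e_1+e_n)\rightharpoonup e_1/\sqrt2$.

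Two lines of work treat both topologies at once. Matoušková [9] extended real-valued functions on closed subsets of a compact space while preserving both their continuity and their Lipschitz constant in a lower semicontinuous metric. Benyamini [10], and later Kim and Lee [11], constructed retractions onto unit balls that are weak\* continuous and uniformly norm continuous. These results do not settle the question. In particular, the lack of a good retraction does not by itself exclude good extensions, as the identity mapping shows. We know of no earlier description of the sets concerned.

In this paper, we prove three results.

1. For an arbitrary $\mathcal C$, weakly continuous nonexpansive extensions always exist if and only if $P_{\mathcal C}$ is weakly continuous (Theorem 1). Either the formula $\mathcal S\circ P_{\mathcal C}$ always works, or some mapping has no such extension at all.
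2. If $\mathcal C$ is weakly locally compact, for instance bounded, then weakly continuous Lipschitz extensions always exist if and only if $\mathcal C$ is boundedly compact (Theorem 2). No interior point, smoothness, or separability is assumed.
3. For general unbounded sets, the nonexpansive and Lipschitz questions have different answers (Theorem 3).

## 2. Preliminaries

We write $[t]_+=\max\{t,0\}$. The set $\mathcal C$ is *boundedly compact* if its closed bounded subsets are norm compact. It is *weakly locally compact* if each of its points lies in a bounded, relatively weakly open subset of $\mathcal C$. For $p\in\mathcal C$, put

$$r(p)=\sup\Big\{\limsup_{m\to\infty}\|x_m-p\|:\ x_m\in\mathcal C,\ x_m\rightharpoonup p\Big\},\qquad Z=\{p\in\mathcal C:r(p)=0\}.$$

Then $\mathcal C$ is boundedly compact exactly when $Z=\mathcal C$.

**Lemma 1.** [12]

(i) *The projection $P_{\mathcal C}$ is nonexpansive. A point $p\in\mathcal C$ equals $P_{\mathcal C}x$ if and only if $\langle x-p,z-p\rangle\le0$ for all $z\in\mathcal C$.*

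(ii) *If $x_n\rightharpoonup x$ and $\limsup\|x_n\|\le\|x\|$, then $x_n\to x$.*

The next three facts are classical.

**Lemma 2.**

(i) *Each point in the weak closure of a bounded set $E\subset\mathcal H$ is the weak limit of a sequence in $E$.*

(ii) *A real lower semicontinuous function on a compact Hausdorff space has a dense set of continuity points.*

(iii) *If $k_i\rightharpoonup0$ and $\inf\|k_i\|>0$, then, after passing to a subsequence, there is $A\ge1$ such that $A^{-1}\|\lambda\|\le\|\sum\lambda_ik_i\|\le A\|\lambda\|$ for all $\lambda\in\ell_2$.*

For (i), translate the point to $0$ and choose $x_m\in E$ with $|\langle x_m,x_l\rangle|<1/m$ for $l<m$. Part (ii) follows from Baire's theorem. For (iii), choose a subsequence for which the off-diagonal Gram entries have a small absolute sum.

Given a bounded sequence $\{b_m\}$ and a number $\tau$, we define the *selectors*

$$\psi_m(x)=\min\big\{\langle b_m,x\rangle-\tau,\ \tau-\langle b_1,x\rangle,\ \dots,\ \tau-\langle b_{m-1},x\rangle\big\}.\tag{2}$$

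They are weakly continuous, and at most one of them is positive at any point. Moreover, $|\psi_m(x)-\psi_m(x')|\le\sup_l|\langle b_l,x-x'\rangle|$.

**Lemma 3.** *Let $y_i:\mathcal C\to[0,1]$ be weakly continuous functions, at most one of which is nonzero at each point, and let $k_i\rightharpoonup0$. Then $Y=\sum_i y_ik_i$ is weakly continuous, and*

$$\|Y(x)-Y(x')\|\le2\sup_i\|k_i\|\cdot\sup_i|y_i(x)-y_i(x')|.$$

**Proof.** For each $w\in\mathcal H$, the series $\sum y_i\langle k_i,w\rangle$ converges uniformly on $\mathcal C$. This gives weak continuity. At most two indices contribute to $Y(x)-Y(x')$, which gives the estimate. □

## 3. Main Results

We begin with extensions that preserve the constant. All extensions may take values anywhere in $\mathcal H$.

**Theorem 1.** *For any nonempty closed convex set $\mathcal C\subset\mathcal H$, the following are equivalent.*

(a) *Every weakly continuous nonexpansive $\mathcal S:\mathcal C\to\mathcal H$ has a weakly continuous nonexpansive extension to $\mathcal H$.*

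(b) *Every weakly continuous nonexpansive $\mathcal S:\mathcal C\to\mathcal C$ has such an extension.*

(c) *$P_{\mathcal C}$ is weakly continuous.*

(d) *If $p_n,q\in\mathcal C$ and $p_n\rightharpoonup p$, then $\operatorname{dist}(p_n-p+q,\mathcal C)\to0$.*

**Proof.** The extension $\mathcal S\circ P_{\mathcal C}$ gives (c)⇒(a), and (a)⇒(b) is trivial.

Assume (c), and put $z_n=p_n-p+q$. The vectors $P_{\mathcal C}z_n-p_n$ converge weakly to $q-p$ and have norm at most $\|q-p\|$. By Lemma 1(ii), $P_{\mathcal C}z_n-z_n\to0$. This proves (d).

Assume (d). Let $x_n\rightharpoonup x$, and let $p_n=P_{\mathcal C}x_n\rightharpoonup p$ along a subsequence. For $q\in\mathcal C$, pass to the limit in

$$\langle x_n-p_n,\ P_{\mathcal C}(p_n-p+q)-p_n\rangle\le0 .$$

This gives $\langle x-p,q-p\rangle\le0$. Hence $p=P_{\mathcal C}x$, and (c) follows.

It remains to prove (b)⇒(c). Suppose that (c) fails.

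**Step 1: A configuration in $\mathcal C$.** After a translation and passage to a subsequence, we have

$$x_n\rightharpoonup a,\qquad p_n=P_{\mathcal C}x_n\rightharpoonup0\ne P_{\mathcal C}a .$$

In particular, $0\in\mathcal C$, and there is $c\in\mathcal C$ with $\langle a,c\rangle>0$. Put

$$q=c/4,\qquad e=c/\|c\|,\qquad \alpha=\langle a,q\rangle,\qquad v_n=x_n-p_n .$$

We may assume that $\langle v_n,p_n\rangle\to\beta$. By Lemma 1(i),

$$\langle v_n,x\rangle\le\langle v_n,p_n\rangle\qquad(x\in\mathcal C).\tag{3}$$

Taking $x=c$ gives $\beta\ge4\alpha>0$. Hence $\liminf\|p_n\|>0$. Since $p_n\rightharpoonup0$, the set $\mathcal C$ is not contained in $\mathbb Rc$.

Let $\eta=\alpha/(4\beta)$, $h_n=(1-\eta)p_n$, and $u_0=0$. Choose $u_1\in\eta\,\mathcal C\setminus\mathbb Rc$ with $\|u_1\|<\|q\|$. Then $u_i$ and $u_i+h_n$ belong to $\mathcal C$ for $i=0,1$. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{a,c,u_1\}$, and set

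$$\xi(x)=\Pi x-q,\qquad b_n=v_n-\Pi v_n,\qquad \tau=\beta-\frac\alpha2,\qquad \delta=\frac{\alpha}{4\|a\|}.$$

Note that $\Pi v_n\to a$. If $x\in\mathcal C$ and $\|\xi(x)\|\le\delta$, then (3) gives

$$\langle b_n,x\rangle\le\langle v_n,p_n\rangle-\langle\Pi v_n,q\rangle+\delta\|\Pi v_n\| .$$

The right-hand side does not depend on $x$ and tends to $\beta-3\alpha/4<\tau$. Also, $\langle b_n,h_n\rangle\to(1-\eta)\beta=\tau+\alpha/4$. Since $h_n\rightharpoonup0$, we can pass to a subsequence such that, for all $n$, we have $|\langle p_n,e\rangle|\le\|c\|$ and

$$\langle b_n,x\rangle\le\tau\quad\text{whenever }x\in\mathcal C,\ \|\xi(x)\|\le\delta,\tag{4}$$

$$\langle b_n,h_n\rangle\ge\tau+\frac\alpha8,\qquad \langle b_l,h_n\rangle\le\tau-\frac\alpha8\quad(l<n).\tag{5}$$

**Step 2: The mapping.** Let $\psi_n$ be the selectors (2) for $\{b_n\}$ and $\tau$, and write $\hat\xi=\xi/\|\xi\|$. For $0<\varepsilon\le1/16$ and $x\in\mathcal C$, define

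$$y_n(x)=\varepsilon\big[\min\{\psi_n(x),\ \|\hat\xi(x)+e\|\}\big]_+ ,$$

with $y_n(x)=0$ if $\xi(x)=0$. By (4), all $y_n$ vanish where $\|\xi\|\le\delta$, so they are weakly continuous. Put $k_n=p_n-\langle p_n,e\rangle e$ and

$$Y=\sum_ny_nk_n,\qquad \mathcal Sx=q+\min\{\|\xi(x)\|,2\|q\|\}\,e+Y(x).$$

By Lemma 3, $\mathcal S$ is weakly continuous. Each of its values has the form $\lambda c+yp_n$ with $1/8\le\lambda\le7/8$ and $0\le y\le1/8$. Thus, $\mathcal S(\mathcal C)\subset\mathcal C$.

Let $x,x'\in\mathcal C$, and suppose that $\xi=\xi(x)$ and $\xi'=\xi(x')$ have norm greater than $\delta/2$. Then

$$\|x-x'\|^2=(\|\xi\|-\|\xi'\|)^2+\Delta^2,$$

where

$$\Delta^2=\|\xi\|\|\xi'\|\,\|\hat\xi-\hat\xi'\|^2+\|(I-\Pi)(x-x')\|^2 .$$

Let $M$ bound all $\|b_n\|$ and $\|k_n\|$. Since $\Pi b_n=0$, Lemma 3 gives

$$\|Y(x)-Y(x')\|\le2M\varepsilon\max\{M,2/\delta\}\,\Delta .$$

Fix $\varepsilon$ so that the coefficient of $\Delta$ is at most one. As $Y$ is orthogonal to $e$, the mapping $\mathcal S$ is nonexpansive on $\mathcal C\cap\{\|\xi\|>\delta/2\}$. It is also nonexpansive on $\mathcal C\cap\{\|\xi\|<\delta\}$, where $Y=0$. These two relatively open sets cover the convex set $\mathcal C$. By subdividing segments, we see that $\mathcal S$ is nonexpansive on $\mathcal C$.

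**Step 3: There is no extension.** Let $\tilde{\mathcal S}$ be a weakly continuous nonexpansive extension. For $i=0,1$,

$$w_{i,n}:=\mathcal S(u_i+h_n)-\tilde{\mathcal S}(q+h_n)\rightharpoonup\mathcal Su_i-\mathcal Sq .$$

Furthermore,

$$\|w_{i,n}\|\le\|u_i-q\|=\langle\mathcal Su_i-\mathcal Sq,e\rangle\le\|\mathcal Su_i-\mathcal Sq\| .$$

By Lemma 1(ii), both sequences converge strongly. Hence, so does

$$w_{1,n}-w_{0,n}=\mathcal S(u_1+h_n)-\mathcal S(u_0+h_n).$$

By (5), $\psi_n(u_i+h_n)\ge\alpha/8$. The component of this difference orthogonal to $e$ is therefore

$$\big(y_n(u_1+h_n)-y_n(u_0+h_n)\big)k_n .\tag{6}$$

Now $\hat\xi(u_0+h_n)\to-e$, while $\xi(u_1+h_n)\to u_1-q\notin\mathbb Re$. Thus, the coefficient in (6) has a positive lower limit. Since $k_n\rightharpoonup0$ and $\liminf\|k_n\|>0$, the sequence (6) cannot converge strongly. This contradiction shows that (b) fails. □

Step 3 depends on the constant being exactly one. To exclude every constant, we need two more lemmas. The first shows that $r$ grows at least like a square root near suitable points of $Z$.

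**Lemma 4.** *Let $\mathcal C$ be weakly locally compact but not boundedly compact. There is $\gamma>0$ such that, for every sufficiently small $t>0$, there are $q\in Z$ and $p\in\mathcal C$ with*

$$\|p-q\|\le t,\qquad r(p)\ge\gamma\sqrt t .$$

**Proof.** We first show that each $p\in\mathcal C$ is the weak limit of a sequence in $Z$. Let $U$ be a bounded, relatively weakly open neighborhood of $p$ in $\mathcal C$. Its weak closure $K$ is weakly compact. By Lemma 2(ii), the points at which the norm, restricted to $K$, is weakly continuous are weakly dense in $K$. Those lying in $U$ belong to $Z$ by Lemma 1(ii). Lemma 2(i) now gives the required sequence.

Choose $c\in\mathcal C$ with $r(c)>0$, and let $d=\operatorname{dist}(c,Z)$. If $d=0$, we can take $p=c$ for every $t\le1$.

Suppose that $d>0$ and $0<t<d$. Choose $q\in Z$ with $\|q-c\|\le d+t/2$. Let $p$ be the point of $[q,c]$ at distance $t$ from $q$, and take $z_m\in Z$ with $z_m\rightharpoonup p$. Then

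$$d^2\le\limsup_{m\to\infty}\|z_m-c\|^2\le\|p-c\|^2+r(p)^2\le(d-t/2)^2+r(p)^2 .$$

Consequently, $r(p)^2\ge dt/2$. □

The second lemma uses the familiar device of superposing sawtooth functions of widely separated scales. Here the functions have disjoint supports in $\mathcal C$, but weak continuity forces all their extensions to oscillate along one segment.

**Lemma 5.** *Let $\mathcal C$ be as in Lemma 4, and let $n\ge1$ be an integer. There are countably many weakly continuous 1-Lipschitz functions $y_i:\mathcal H\to[0,1]$, at most one of which is nonzero at each point of $\mathcal C$, with the following property. If weakly continuous functions $\tilde y_i$ on $\mathcal C+\frac1nB$ agree with $y_i$ on $\mathcal C$ and satisfy*

$$\sum_i|\tilde y_i(x)-\tilde y_i(x')|^2\le L^2\|x-x'\|^2\qquad\big(x,x'\in\mathcal C+\tfrac1nB\big),$$

*then $L\ge\sqrt n/6$.*

**Proof.** Put $\Gamma=48(n+1)^2$. By Lemma 4, there are $0<t\le1/n$, $q\in Z$, and $p\in\mathcal C$ such that $\|p-q\|\le t$ and $r(p)>\Gamma^{n+1}t$. Translate so that $q=0$.

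**Step 1: Scales.** For $0<\theta<r(p)$, let $W(\theta)$ be the weak closure of $\{x\in\mathcal C:\|x\|=\theta\}$, and let $D(\theta)=\operatorname{dist}(0,W(\theta))$. We claim that

$$0<D(\theta)\le t,\qquad D(\lambda\theta)\le\lambda D(\theta)\quad(0<\lambda\le1).\tag{7}$$

Positivity follows from $r(0)=0$ and Lemma 2(i). There are $x_m\in\mathcal C$ with $x_m\rightharpoonup p$ and $\|x_m\|>\theta$. A subsequence of $\theta x_m/\|x_m\|\in\mathcal C$ converges weakly to a point of $[0,p]$, so $D(\theta)\le t$. The last inequality follows from $\lambda W(\theta)\subset W(\lambda\theta)$.

Put $\theta_j=\Gamma^jt$ for $0\le j\le n+1$. For $0\le j\le n$, put

$$\Theta_j=2(n+1)\theta_j,\qquad d_j=\tfrac12D(\theta_{j+1}).$$

By (7),

$$0<d_0\le\dots\le d_n\le t,\qquad 3D(\Theta_j)\le\frac{d_j}{4(n+1)}.\tag{8}$$

Every point of the weakly compact set $W(\theta_{j+1})$ has norm at least $2d_j$. This set is therefore covered by finitely many half-spaces $\{\langle a,\cdot\rangle>d_j\}$ with $\|a\|=1$. Let $\Pi$ be the orthogonal projection onto the span of all these vectors $a$, for all $j$. If $x\in\mathcal C$ and $\|x\|\ge\theta_{j+1}$, then $\theta_{j+1}x/\|x\|\in W(\theta_{j+1})$. Hence,

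$$x\in\mathcal C,\ \|\Pi x\|\le d_j\quad\Longrightarrow\quad\|x\|<\theta_{j+1}.\tag{9}$$

**Step 2: Directions.** Let $F$ be a finite-dimensional subspace. The weakly open set $\{z:\|P_Fz\|<\frac32D(\Theta_j)\}$ meets $W(\Theta_j)$. It thus contains a point $z\in\mathcal C$ with $\|z\|=\Theta_j$. Since $\frac32D(\Theta_j)<\Theta_j$, the vector $z-P_Fz$ is nonzero. Its normalization $e$ is orthogonal to $F$ and satisfies

$$\|\Theta_je-z\|\le2\|P_Fz\|\le3D(\Theta_j).$$

Repeating this choice, we obtain an orthonormal family $\{u\}\cup\{e_{j,m}:1\le j\le n,\ m\ge1\}$ in $\ker\Pi$ such that

$$\operatorname{dist}(\Theta_0u,\mathcal C)\le\frac{d_0}{4(n+1)},\qquad \operatorname{dist}(\Theta_je_{j,m},\mathcal C)\le\frac{d_j}{4(n+1)}.\tag{10}$$

**Step 3: The functions.** For $1\le j\le n$, let $\psi_{j,m}$ be the selectors (2) for the sequence $\{e_{j,m}\}_m$ and the number $\theta_j$. Define

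$$y_{j,m}(x)=\Big[\min\big\{\psi_{j,m}(x),\ d_j-\|\Pi x\|,\ \operatorname{dist}(\langle u,x\rangle,2d_j\mathbb Z)\big\}\Big]_+ .$$

These functions are weakly continuous and 1-Lipschitz, with values in $[0,1]$. If $x\in\mathcal C$ and $y_{j,m}(x)>0$, then (9) gives

$$\theta_j<\langle e_{j,m},x\rangle\le\|x\|<\theta_{j+1}.$$

Thus, $x$ determines $j$, and the selectors then determine $m$. At most one function is therefore nonzero at each point of $\mathcal C$.

**Step 4: The lower bound.** Let $\tilde y_{j,m}$ be extensions as in the statement. We may assume that $L\le n$. For indices $m_1,\dots,m_n$ and $0\le s\le2t$, put

$$x_j(s)=su+2\sum_{i=1}^j\theta_ie_{i,m_i}.$$

This point is a convex combination of $0$, $\Theta_0u$, and the vectors $\Theta_ie_{i,m_i}$ with $i\le j$. By (8) and (10),

$$\operatorname{dist}(x_j(s),\mathcal C)\le\frac{d_j}{4(n+1)}\le\frac1n .$$

Also, $\Pi x_j(s)=0$ and $\psi_{j,m_j}(x_j(s))=\theta_j\ge d_j$. Hence $y_{j,m_j}(x_j(s))=\operatorname{dist}(s,2d_j\mathbb Z)$. Comparing $y_{j,m_j}$ and $\tilde y_{j,m_j}$ with their common value at $P_{\mathcal C}x_j(s)$, we obtain

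$$\big|\tilde y_{j,m_j}(x_j(s))-\operatorname{dist}(s,2d_j\mathbb Z)\big|\le\frac{(L+1)d_j}{4(n+1)}\le\frac{d_j}4 .\tag{11}$$

Let $G_i$ be the finite set $d_i\mathbb Z\cap[0,2t]$. For fixed $m_1,\dots,m_{j-1}$, we have $x_j(s)\rightharpoonup x_{j-1}(s)$ as $m_j\to\infty$. By weak continuity, the indices can be chosen successively so that

$$\big|\tilde y_{i,m_i}(x_j(s))-\tilde y_{i,m_i}(x_{j-1}(s))\big|\le\frac{d_i}{12n}\qquad(1\le i<j\le n,\ s\in G_i).\tag{12}$$

Put $g_j(s)=\tilde y_{j,m_j}(x_n(s))$. From (11) and (12),

$$|g_j(s)-\operatorname{dist}(s,2d_j\mathbb Z)|\le d_j/3\qquad(s\in G_j).$$

On $G_j$, the sawtooth alternates between $0$ and $d_j$. Thus, $g_j$ changes by at least $d_j/3$ between consecutive points of $G_j$. There are at least $t/d_j$ such intervals, so the total variation of $g_j$ is at least $t/3$.

The curve $(g_1,\dots,g_n)$ is $L$-Lipschitz in $\mathbb R^n$. By the Cauchy–Schwarz inequality,

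$$\frac{nt}3\le\int_0^{2t}\sum_{j=1}^n|g_j'(s)|\,ds\le2tL\sqrt n .$$

This proves the lemma. □

**Theorem 2.** *Let $\mathcal C$ be weakly locally compact.*

(a) *If $\mathcal C$ is boundedly compact, then $P_{\mathcal C}$ maps weakly convergent sequences to strongly convergent ones and is weakly continuous. Every Lipschitz mapping $\mathcal C\to\mathcal H$ has a weakly continuous extension to $\mathcal H$ with the same constant.*

(b) *Otherwise, there is a weakly continuous nonexpansive $\mathcal S:\mathcal C\to\mathcal C$ with bounded range that has no weakly continuous Lipschitz extension to $\mathcal C+\eta B$ for any $\eta>0$.*

*In particular, if $\mathcal C$ is bounded, then all its weakly continuous nonexpansive self-mappings have weakly continuous Lipschitz extensions to $\mathcal H$ if and only if $\mathcal C$ is compact.*

**Proof.** (a) Weakly convergent sequences in $\mathcal C$ converge strongly, so condition (d) of Theorem 1 holds. Hence, $x_n\rightharpoonup x$ implies $P_{\mathcal C}x_n\to P_{\mathcal C}x$. Composition with $P_{\mathcal C}$ gives the extension.

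(b) Choose $c\in\mathcal C$ and $k_i\rightharpoonup0$ with $c+k_i\in\mathcal C$ and $\inf\|k_i\|>0$. Pass to a subsequence as in Lemma 2(iii). There is then a linear operator $Q:\mathcal H\to\ell_2$ with $\|Q\|\le A$ and $Q(\sum\lambda_ik_i)=\lambda$.

For $\nu\ge1$, let $\{y_{\nu,i}\}_i$ be the family given by Lemma 5 for $n=16^\nu$. Reindex the vectors $k_i$ by the pairs $(\nu,i)$, and define

$$\mathcal Sx=c+\frac1{2A}\sum_{\nu\ge1}2^{-\nu}\sum_iy_{\nu,i}(x)\,k_{\nu,i}\qquad(x\in\mathcal C).$$

The coefficients are nonnegative and have sum at most one, so $\mathcal Sx\in\mathcal C$. By Lemma 3, each inner sum is weakly continuous and $2A$-Lipschitz. It also has norm at most $A$. Thus, $\mathcal S$ is weakly continuous and nonexpansive, and its range is bounded.

Suppose that $\tilde{\mathcal S}$ is a weakly continuous $L$-Lipschitz extension to $\mathcal C+\eta B$. For fixed $\nu$, the coordinates $(\nu,i)$ of $2^{\nu+1}A\,Q(\tilde{\mathcal S}-c)$ are weakly continuous and agree with $y_{\nu,i}$ on $\mathcal C$. Whenever $16^{-\nu}\le\eta$, Lemma 5 gives

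$$2^{\nu+1}A^2L\ge4^\nu/6 .$$

This fails for large $\nu$. □

Lemma 4 also limits the regularity of retractions.

**Corollary 1.** *Let $\mathcal C$ be weakly locally compact but not boundedly compact, and let $\gamma$ be as in Lemma 4. The modulus of continuity $\omega$ of any weakly continuous retraction $R:\mathcal H\to\mathcal C$ satisfies $\omega(t)\ge\gamma\sqrt t$ for all small $t$.*

**Proof.** Take $p,q$ from Lemma 4, and let $x_m\rightharpoonup p$ in $\mathcal C$. Then $R(x_m+q-p)\rightharpoonup q$. The convergence is strong because $q\in Z$. Since $Rx_m=x_m$,

$$\limsup\|x_m-p\|\le\limsup\|x_m-q\|\le\omega(t).$$

Hence, $r(p)\le\omega(t)$. □

The exponent $1/2$ is optimal. The retraction onto the unit ball of $\ell_2$ in [11, Theorem 2.1], which builds on [10], has modulus at most $2\sqrt{2t+t^2}$. The point of Corollary 1 is that the bound holds for every set in the class. We claim no novelty for the ball itself.

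Theorems 1 and 2 suggest that the nonexpansive and Lipschitz extension properties might always coincide. They do not.

**Theorem 3.** *For every $L>1$, there is an unbounded closed convex set $\mathcal C\subset\ell_2$ that admits a weakly continuous $L$-Lipschitz retraction, although $P_{\mathcal C}$ is not weakly continuous. Thus, every weakly continuous nonexpansive mapping on $\mathcal C$ has a weakly continuous $L$-Lipschitz extension, but some such self-mapping has no weakly continuous nonexpansive extension.*

**Proof.** Choose $\lambda\in(0,1)$ such that $\ell=\lambda/(1-\lambda)$ satisfies $1+\ell^2\le L^2$. For $x=(x_n)\in\ell_2$, define

$$\rho_0(x)=\lambda,\qquad \rho_n(x)=\min\big\{\rho_{n-1}(x),\ \lambda(1+\rho_{n-1}(x)-x_n)\big\}.$$

By induction, each $\rho_n$ is concave and $\ell$-Lipschitz, since $\lambda(\ell+1)=\ell$. Hence,

$$\mathcal C=\{x:\rho_n(x)\ge0\text{ for all }n\}$$

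is closed and convex. It contains every $x$ with $\sup x_n\le1$, so it is unbounded.

Let $\{e_n\}$ be the standard basis. The points $e_1$ and $(1+\lambda)e_n$ belong to $\mathcal C$, and $(1+\lambda)e_n\rightharpoonup0$. For $x\in\mathcal C$ and $n\ge2$, we have $x_n\le1+\rho_1(x)$, and therefore

$$\lambda x_1+x_n\le1+\lambda+\lambda^2 .$$

The point $e_1+(1+\lambda)e_n$ violates this inequality by $\lambda-\lambda^2$. Thus, condition (d) of Theorem 1 fails.

Now put $\sigma_n=[\rho_n]_+$ and

$$(Rx)_n=\min\{x_n,\ 1+\sigma_{n-1}(x)\}.$$

We have $\sigma_n=\min\{\sigma_{n-1},\lambda[1+\sigma_{n-1}-x_n]_+\}$, so induction gives $\rho_n(Rx)=\sigma_n(x)\ge0$. Also, $Rx=x$ on $\mathcal C$. Since $|(Rx)_n|\le|x_n|$ and each coordinate depends continuously on finitely many coordinates of $x$, the mapping $R$ is a weakly continuous retraction.

On any segment, only finitely many coordinates can exceed one. The segment therefore splits into finitely many pieces, in the interior of each of which the set of indices with $x_n>1+\sigma_{n-1}(x)$ is constant. If this set is empty, $R$ is the identity on the piece.

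Otherwise, let $n_0$ be its first element. Then $\sigma_n=0$ on the piece for all $n\ge n_0$. Each coordinate of $R$ with index $n\ne n_0$ is thus identically $x_n$ or identically $1$ there. The remaining coordinate is $\ell$-Lipschitz. Hence, $R$ is $\sqrt{1+\ell^2}$-Lipschitz on each piece, and consequently on $\ell_2$.

The last assertions follow by composing with $R$ and by Theorem 1. □

## 4. Applications to Fixed-Point Problems

We return to the class of mappings used in (1).

**Corollary 2.** *Let $0\le\kappa<1$. Every weakly continuous $\kappa$-strict pseudocontraction $\mathcal S:\mathcal C\to\mathcal H$ extends to a weakly continuous $\kappa$-strict pseudocontraction on $\mathcal H$ if and only if $P_{\mathcal C}$ is weakly continuous. In that case, one extension is*

$$\tilde{\mathcal S}=\mathcal SP_{\mathcal C}-\frac{\kappa}{1-\kappa}(I-P_{\mathcal C}).$$

**Proof.** The identity

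$$\|\kappa u+(1-\kappa)v\|^2=\kappa\|u\|^2+(1-\kappa)\|v\|^2-\kappa(1-\kappa)\|u-v\|^2$$

gives the known fact that $\mathcal S$ is a $\kappa$-strict pseudocontraction exactly when $T=\kappa I+(1-\kappa)\mathcal S$ is nonexpansive. This correspondence preserves weak continuity and extensions, so Theorem 1 applies. The displayed formula corresponds to $TP_{\mathcal C}$. □

**Corollary 3.** *Let $\mathcal C$ be weakly locally compact but not boundedly compact. Some weakly continuous nonexpansive self-mapping of $\mathcal C$ is not the restriction of any weakly continuous strict pseudocontraction on $\mathcal H$, whatever the value of $\kappa<1$.*

**Proof.** By the preceding correspondence, a $\kappa$-strict pseudocontraction is $\frac{1+\kappa}{1-\kappa}$-Lipschitz. Apply Theorem 2(b). □

**Remark 1.** These results do not say that (1) diverges. The argument in [1] uses weak continuity only along the points $y_n\in\mathcal C$. They show that convergence theorems which assume weak continuity on all of $\mathcal H$ cannot, in general, be transferred to mappings on $\mathcal C$ by extension.

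## 5. Applications to Variational-Inequality Problems

For an operator $\mathcal L:\mathcal C\to\mathcal H$, the variational inequality asks for $u^*\in\mathcal C$ with $\langle\mathcal Lu^*,y-u^*\rangle\ge0$ for all $y\in\mathcal C$. The hypotheses in [1] are solvability ($\mathcal L$1), pseudomonotonicity ($\mathcal L$2), Lipschitz continuity ($\mathcal L$3), and

$$\limsup_{n\to\infty}\langle\mathcal Lx_n,y-x_n\rangle\le\langle\mathcal Lx,y-x\rangle\quad\text{whenever }x_n,y\in\mathcal C,\ x_n\rightharpoonup x.\tag{$\mathcal L$4}$$

**Corollary 4.** *Let $\mathcal C$ be weakly locally compact. Every operator satisfying ($\mathcal L$1)–($\mathcal L$4) on $\mathcal C$ has an extension satisfying ($\mathcal L$3) and ($\mathcal L$4) on $\mathcal H$ if and only if $\mathcal C$ is boundedly compact. The equivalence remains true if only monotone operators are considered.*

**Proof.** If $\mathcal C$ is boundedly compact, then $x_n\rightharpoonup x$ implies $\mathcal LP_{\mathcal C}x_n\to\mathcal LP_{\mathcal C}x$. Thus, $\mathcal LP_{\mathcal C}$ is a suitable extension.

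Otherwise, take $\mathcal S$ from Theorem 2(b), and put $\mathcal L=I-\mathcal S$. This operator is monotone, Lipschitz, and weakly continuous. The Browder–Göhde–Kirk theorem [12], applied on the closed convex hull of $\mathcal S(\mathcal C)$, gives a zero of $\mathcal L$. Condition ($\mathcal L$4) follows from

$$\langle\mathcal Lx_n,y-x_n\rangle\le\langle\mathcal Lx_n,y-x\rangle+\langle\mathcal Lx,x-x_n\rangle .$$

Suppose that a Lipschitz extension $\tilde{\mathcal L}$ satisfies ($\mathcal L$4) on $\mathcal H$, and let $x_n\rightharpoonup x$. Take $y=x+sw$, divide by $s$, and let $s\to\infty$. Since $\{\tilde{\mathcal L}x_n\}$ is bounded, we obtain

$$\limsup_{n\to\infty}\langle\tilde{\mathcal L}x_n,w\rangle\le\langle\tilde{\mathcal L}x,w\rangle\qquad(w\in\mathcal H).$$

Hence, $I-\tilde{\mathcal L}$ is a weakly continuous Lipschitz extension of $\mathcal S$, a contradiction. □

## 6. Illustrations

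**Example 1.** The experiments in [1] use a cube in $\mathbb R^m$ and the unit ball of $L^2([0,1])$. The cube falls under Theorem 2(a), and the ball under Theorem 2(b). Part (b) also covers sets with empty interior, such as

$$\Big\{x\in\ell_2:x_n\ge0,\ \sum x_n\le1\Big\}.$$

It covers the unbounded cone $\{(x,s)\in\ell_2\times\mathbb R:\|x\|\le s\}$ as well, since the subsets defined by $s<M$ are bounded and relatively weakly open.

**Example 2.** Let $\mathcal C=\{x\in\ell_2:\alpha_n\le x_n\le\beta_n\}$ be nonempty, where infinite bounds are allowed. Its projection acts coordinatewise and is bounded on bounded sets, so it is weakly continuous. Theorem 1 then gives extensions with no loss. The nonnegative orthant is a set of this kind and is not boundedly compact. Thus, weak local compactness cannot be omitted from Theorem 2(b).

## 7. Conclusions

Weakly continuous nonexpansive mappings on a closed convex set always extend without loss exactly when the metric projection is weakly continuous. On weakly locally compact sets, allowing any finite Lipschitz constant gives the same class, namely the boundedly compact sets. Theorem 3 shows that the two extension properties differ in general. We have not characterized the Lipschitz extension property for sets that are not weakly locally compact. In particular, we do not know whether the two properties coincide for every closed convex cone.

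## References

1. Khanpanuk, C.; Pakkaranang, N.; Wairojjana, N.; Pholasa, N. Approximations of an equilibrium problem without prior knowledge of Lipschitz constants in Hilbert spaces with applications. *Axioms* **2021**, *10*, 76.
2. Browder, F.E.; Petryshyn, W.V. Construction of fixed points of nonlinear mappings in Hilbert space. *J. Math. Anal. Appl.* **1967**, *20*, 197–228.
3. Censor, Y.; Gibali, A.; Reich, S. The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.* **2011**, *148*, 318–335.
4. Kirszbraun, M.D. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* **1934**, *22*, 77–108.
5. Valentine, F.A. A Lipschitz condition preserving extension for a vector function. *Amer. J. Math.* **1945**, *67*, 83–93.
6. Bauschke, H.H.; Wang, X. Firmly nonexpansive and Kirszbraun–Valentine extensions: A constructive approach via monotone operator theory. *arXiv* **2008**, arXiv:0807.1257.
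7. Kopecká, E. Bootstrapping Kirszbraun's extension theorem. *Fund. Math.* **2012**, *217*, 13–19.
8. Azagra, D.; Le Gruyer, E.; Mudarra, C. Kirszbraun's theorem via an explicit formula. *arXiv* **2018**, arXiv:1810.10288.
9. Matoušková, E. Extensions of continuous and Lipschitz functions. *Canad. Math. Bull.* **2000**, *43*, 208–217.
10. Benyamini, Y. Simultaneously continuous retractions on the unit ball of a Banach space. *J. Approx. Theory* **1983**, *38*, 28–42.
11. Kim, S.K.; Lee, H.J. Simultaneously continuous retraction and Bishop–Phelps–Bollobás type theorem. *arXiv* **2013**, arXiv:1308.1638.
12. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
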